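# BOUND IMPROVING SEQUENCES: EXPONENTIAL CONVERGENCE IN THE DEGREE FOR ARCHIMEDEAN POLYNOMIAL PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Table of contents**

1. HEADINGS
2. TEXT
   - 2.1. Introduction
   - 2.2. The sequence and its limit
   - 2.3. Particular classes of problems
   - 2.4. Geometric interpretation and sharpness
   - 2.5. Conclusions
   - 2.6. References
3. APPENDIX (Table)

## 1. HEADINGS

### 1.1. TITLE

Bound improving sequences: exponential convergence in the degree for Archimedean polynomial programs

### 1.2. ABSTRACT

Bárcia proposed to shrink a duality gap by inserting the current lower bound, as a cut on the objective, in the next relaxation. We apply this device to Lasserre's semidefinite relaxation of a polynomial program whose constraints include a ball or, more generally, are Archimedean.

Without the cut, the relaxation of degree $d$ can have an error of order at least $1/d^2$. With the cut, iterated at the fixed degree $d$, the error of the limit is at most $C\rho^d$ for large $d$, where $C$ and $\rho<1$ depend on the problem. No regularity condition is needed. A quadratic problem in three variables shows that the decay cannot be faster than exponential in general. In two variables the limit is exact from some degree on.

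The proof also gives infeasibility certificates whose degree is logarithmic in the inverse of the infeasibility margin, and exponential convergence of the ordinary hierarchy on finite feasible sets. The results are asymptotic in the degree and assume that the semidefinite programs are solved exactly.

### 1.3. KEYWORDS

Lower Bounding, Objective Cuts, Sums of Squares, Positivstellensatz, Rational Approximation

## 2. TEXT

### 2.1. INTRODUCTION

If $l$ is a lower bound for a minimization problem, the constraint $f(x)\ge l$ is redundant for the problem but need not be redundant for its relaxations. Bárcia [1] kept this constraint in a Lagrangean subproblem, obtained a new bound, and repeated. He proved that the bounds reach the optimal value when the ground set is finite and the level sets of $f$ satisfy a convexity hypothesis. He noted that this hypothesis is a theoretical limitation, and that the subproblem is in general hard.

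We ask how much the device gains when finiteness and the hypothesis are dropped and each iteration must be a convex program of fixed size. We work with polynomial programs, which include bounded mixed integer programs. Their standard strengthened Lagrangean dual is Lasserre's relaxation [2], with one sum-of-squares multiplier for each constraint.

For Archimedean constraints these relaxations converge as the degree $d$ grows, by Putinar's theorem [3]. Nie and Schweighofer [4] proved a logarithmic rate, and Baldi and Mourrain [5] a polynomial one. Two recent preprints [6, 7] take up the optimal dependence on the accuracy. An example of Stengle [8] shows that no general rate can be better than $1/d^2$. Finite or exponential convergence is known under local optimality conditions [9, 10]. For certificates with a fixed denominator, a polynomial rate is proved in [11].

We show that Bárcia's single cut makes the convergence exponential for every Archimedean problem (Theorem 1), and that this order is best possible (Theorem 6). To our knowledge both statements are new.

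The closest earlier method is Parrilo's [12], which refutes the system $g_i\ge0$, $f\le p$ by the Krivine–Stengle Positivstellensatz [13]. That can be done in bounded degree [14], but it uses a multiplier for every *product* of constraints. With $m$ constraints this means up to $2^{m+1}$ semidefinite blocks, against $m+2$ here. The bound of [14] is an ingredient of our proof, as it is of [7]. Our main step removes all the products at a logarithmic cost in the degree.

Several other ideas come from earlier work. Treating the objective as a constraint is known to strengthen lift-and-project methods [15]. Products of constraints have been handled through polynomial approximations of the square root, for instance in [16]. We use Newman's rational approximation [17] instead, and his integral estimate enters our lower bound. Our example is built on the quadratic form $\langle1,x,y,-xy\rangle$ from Prestel's theory of semiorderings [18]. Baldi and Slot [19] used a similar corner to obtain a polynomial lower bound for the ordinary hierarchy.

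### 2.2. THE SEQUENCE AND ITS LIMIT

Consider the problem

$$
v=\min\{f(x):\ g_1(x)\ge0,\dots,g_m(x)\ge0,\ x\in\mathbb R^n\}, \tag{1}
$$

where $f$ and the $g_i$ are real polynomials of degree at most $D$, with $D\ge2$. We suppose that $f$ is not constant and that the feasible set $K$ is not empty.

Let $\|P\|$ be the sum of the absolute values of the coefficients of $P$. This norm is submultiplicative. Our standing assumption is

$$
g_1=\frac{1-x_1^2-\dots-x_n^2}{n+1},\qquad \|g_i\|\le1\quad(i=1,\dots,m). \tag{2}
$$

A problem with a known bound on its variables takes this form after adding a ball constraint and scaling.

Let $M_d$ be the cone of polynomials $\sigma_0+\sum_i\sigma_ig_i$, where the $\sigma_i$ are sums of squares and every term has degree at most $d$. Let $M_d[h]$ be the same cone with $h$ added to the list of the $g_i$. Multiplication by a sum of squares of degree $e$ maps $M_d$ into $M_{d+e}$.

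Lasserre's bound is $\sup\{\lambda: f-\lambda\in M_d\}$. Fix $d\ge D$ and a real number $l(0)\le v$. The *bound improving sequence of degree $d$* is

$$
l(k+1)=F_d(l(k)),\qquad F_d(l)=\sup\{\lambda:\ f-\lambda\in M_d[f-l]\}. \tag{3}
$$

Each iteration is a semidefinite program with one block more than Lasserre's. Only the number $l(k)$ passes from one iteration to the next.

Clearly $F_d(l)\ge l$. Evaluation at a minimizer gives $F_d(l)\le v$ for $l\le v$. The identity $\sigma(f-l)=\sigma(f-l')+\sigma(l'-l)$, for $l\le l'$, shows that $F_d$ is nondecreasing. In particular $l(k)$ increases to a limit $l^*\le v$.

Constraints are called *Archimedean* if $R^2-\sum x_j^2\in M_a$ for some $R$ and $a$. If that ball is appended, a certificate of degree $d$ for the longer list becomes one of degree at most $d+a$ for the original list. Scaling does not change (3). The asymptotic upper bounds below therefore hold for all Archimedean constraints.

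We use three published results. Here $h_I=\prod_{i\in I}h_i$, and the $\sigma_I$ are sums of squares.

**(A)** [14, Theorem 1.4.2] There is a number $B(n,s,D)$ with the following property. If $h_1,\dots,h_s$ have degree at most $D$ and the system $h_i\ge0$ has no solution in $\mathbb R^n$, then
$$1+\sum_{I\subseteq\{1,\dots,s\}}\sigma_Ih_I=0,$$
where all the $\sigma_I$ and all the terms have degree at most $B(n,s,D)$.

**(B)** [13] If $h$ vanishes on $K$, then $h^{2e}+\sum_I\sigma_Ig_I=0$ for some $e\ge1$ and some $\sigma_I$.

**(C)** [20] As $\eta\to0$, a semialgebraic function on $(0,1]$ is either eventually zero or asymptotic to $c\eta^r$, with $c\ne0$ and $r$ rational.

Let $q$ be the least integer with $3^q\ge18m$, and let $B=B(n,m+1,D)$. The optimal value with all constraints relaxed by $\eta$ is

$$
v(\eta)=\min\{f(x):\ g_i(x)\ge-\eta,\ i=1,\dots,m\}.
$$

Our main result is the following.

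**THEOREM 1:** Assume (2), let $J\ge1$ be an integer, and let

$$
d\ \ge\ 4B+2D+8mDqJ. \tag{4}
$$

Then, for every $l(0)\le v$,

$$
v(4^{-J})\ \le\ l^*\ \le\ v .
$$

Consequently there are constants $C$ and $\rho<1$, depending on the problem, such that $v-l^*\le C\rho^d$ for all large $d$.

Condition (4) does not involve the coefficients of the problem. The proof uses three lemmas. The first is standard.

**LEMMA 1:** (a) If $\deg P\le e$, then $\|P\|\pm P\in M_{2e}$.

(b) If a univariate polynomial $\varphi$ of degree at most $e$ is nonnegative on $[0,1]$, then $\varphi(g_i)\in M_{De+2D}$.

PROOF: (a) By (2), $1-x_j^2\in M_2$. For a monomial $\mu=x_{j_1}\cdots x_{j_r}$ with $r\le e$,

$$
1-\mu^2=\sum_{s=1}^r(x_{j_1}\cdots x_{j_{s-1}})^2(1-x_{j_s}^2)\in M_{2e}.
$$

Hence $1\pm\mu=\frac12(1\pm\mu)^2+\frac12(1-\mu^2)\in M_{2e}$. Now sum over the terms of $P$.

(b) The Markov–Lukács theorem and the identity $t(1-t)=(1-t)^2t+t^2(1-t)$ give $\varphi=s_0+s_1t+s_2(1-t)$, with sums of squares $s_j$ of degree at most $e$. Put $t=g_i$, and note that $1-g_i\in M_{2D}$ by (a). //

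The second lemma takes the place of Bárcia's hypothesis on level sets. It says that a certificate that no feasible point lies on the level $f=l$ makes the sequence move.

**LEMMA 2:** Let $w$ be a polynomial with $w(f-l)-1\in M_d$ and $d\ge4\deg w+2D$. Then

$$
F_d(l)\ \ge\ l+\frac1{\|w\|^2\,\|f-l\|}.
$$

PROOF: Since $K$ is not empty, $w\neq0$. Put $H=\|w\|^2\|f-l\|$. Expansion gives

$$
f-l-\frac1H=\Big(1-\frac wH\Big)^2(f-l)+\frac2H\big[w(f-l)-1\big]+\frac1{H^2}\big[H-w^2(f-l)\big].
$$

The last bracket is in $M_d$ by Lemma 1(a). The right side is therefore in $M_d[f-l]$. //

The third lemma is the main step. One square, of degree logarithmic in $1/\eta$, carries all products of the relaxed constraints into Lasserre's cone.

**LEMMA 3:** Assume (2), and let $J\ge1$ be an integer. Put

$$
\eta=4^{-J},\qquad e_J=2mDqJ+2D,\qquad \gamma=2^{-2mqJ^2}.
$$

There is a square $S$, of degree at most $2mDqJ$, such that

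(a) $S\prod_{i\in I}(g_i+\eta)\in M_{e_J}$ for every $I\subseteq\{1,\dots,m\}$;

(b) $S-\gamma\in M_{e_J}$;

(c) $\|S\|\le3^{4mqJ}$.

PROOF: Put $\nu=qJ$ and $\theta=1/(2m)$. Following Newman [17], take a polynomial with geometrically spaced roots and split it into its even and odd parts:

$$
N(u)=\prod_{j=0}^{J-1}(u+2^{-j})^q=E(u^2)+u\,O(u^2).
$$

The polynomials $E$ and $O$ have nonnegative coefficients. Define

$$
P(s)=E(s)^2,\qquad A(s)=s\,O(s)^2-E(s)^2.
$$

Both have degree at most $\nu$, and $A(u^2)=-N(u)N(-u)$.

Let $s\in[\eta,1+\eta]$ and $u=\sqrt s$, so that $u\in[2^{-J},2]$. Every ratio $|2^{-j}-u|/(2^{-j}+u)$ is at most $1$. For some $j\in\{0,\dots,J-1\}$ we have $2^ju\in[\frac12,2]$, and that ratio is at most $\frac13$. Thus $r=N(-u)/N(u)$ satisfies $|r|\le3^{-q}$. Since $E(s)=N(u)(1+r)/2$,

$$
\frac{|A(s)|}{P(s)}=\frac{4|r|}{(1+r)^2}\le9\cdot3^{-q}\le\theta .
$$

Write $E_i,O_i,P_i,A_i$ for the results of substituting $s=g_i+\eta$. Lemma 1(b) gives

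$$
\theta^2P_i^2-A_i^2\in M_{2\nu D+2D}.
$$

Apply the telescoping identity

$$
\prod_ia_i-\prod_ib_i=\sum_i\Big(\prod_{j<i}b_j\Big)(a_i-b_i)\Big(\prod_{j>i}a_j\Big) \tag{5}
$$

to the squares $a_i=\theta^2P_i^2$ and $b_i=A_i^2$, with $i$ in a nonempty set $T$. We obtain $\theta^{2|T|}P_T^2-A_T^2\in M_{2\nu D|T|+2D}$. Adding $(\theta^{|T|}P_T+A_T)^2$ and dividing by $2\theta^{|T|}$ gives

$$
\theta^{|T|}P_T^2+A_TP_T\in M_{2\nu D|T|+2D}. \tag{6}
$$

For any set $I$ we have the expansion

$$
\prod_{i\in I}P_i(P_i+A_i)=\big(2-(1+\theta)^{|I|}\big)P_I^2+\sum_{\emptyset\ne T\subseteq I}\big(\theta^{|T|}P_T^2+A_TP_T\big)P_{I\setminus T}^2 .
$$

Here $(1+\theta)^{|I|}\le\exp(1/2)<2$. By (6), the product lies in $M_{2\nu D|I|+2D}$.

Now put $S_i=(E_iO_i)^2$ and $S=\prod_{i=1}^mS_i$. Each $S_i$ has degree at most $2\nu D$, and $P_i(P_i+A_i)=S_i\,(g_i+\eta)$. Multiplying the last product by $\prod_{i\notin I}S_i$ proves (a).

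For $s\ge0$ we have

$$
E(s)O(s)\ge N(0)N'(0)\ge N(0)^2\ge2^{-qJ^2}.
$$

Lemma 1(b) gives $S_i-2^{-2qJ^2}\in M_{2\nu D+2D}$, and (5) then gives (b).

Finally $\|g_i+\eta\|\le4$. Hence $\|E_i\|\le E(4)$ and $\|O_i\|\le O(4)$, and both are at most $N(2)\le3^\nu$. This gives (c). //

PROOF OF THEOREM 1: Put $\eta=4^{-J}$ and take any $p<v(\eta)$. The system $g_i+\eta\ge0$, $p-f\ge0$ has no solution. Apply (A) and collect the terms that contain $p-f$:

$$
t_1\,(f-p)=1+t_0 . \tag{7}
$$

Both $t_0$ and $t_1$ have degree at most $B$ and are of the form $\sum_I\sigma_I\prod_{i\in I}(g_i+\eta)$, with $\deg\sigma_I\le B$.

Let $w=St_1/\gamma$. By Lemma 3(a), $w$ and $St_0$ lie in $M_{B+e_J}$. For every $l\le p$, (7) and Lemma 3(b) give

$$
w(f-l)-1=\frac{(S-\gamma)+St_0}{\gamma}+(p-l)w\ \in\ M_{B+e_J}.
$$

Since $\deg w\le B+2mDqJ$, condition (4) allows us to apply Lemma 2:

$$
F_d(l)\ge l+\frac1{\|w\|^2\,\|f-l\|}\qquad\text{for all } l\le p. \tag{8}
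$$

The norms $\|f-l(k)\|$ are bounded, so the sequence exceeds $p$ after finitely many iterations. As $p<v(\eta)$ was arbitrary, $l^*\ge v(\eta)$.

The relaxed feasible sets are compact, by (2), and decrease to $K$. Hence $v(\eta)\to v$ as $\eta\to0$. The function $v(\eta)$ is semialgebraic, so (C) gives constants $C_0$ and $r>0$ with

$$
v-v(\eta)\le C_0\,\eta^r\qquad\text{for small }\eta. \tag{9}
$$

Taking the largest $J$ allowed by (4) proves the last assertion, with $\rho=4^{-r/(8mDq)}$. //

The same proof bounds the number of iterations.

**THEOREM 2:** Fix a problem satisfying (2) and a start $l(0)\le v$. There is a constant $C$ such that, for $0<\varepsilon<\frac12$ and $d\ge C\log(1/\varepsilon)$,

$$
l(k)\ge v-\varepsilon\qquad\text{whenever } k\ge\exp\big(C\log^2(1/\varepsilon)\big).
$$

PROOF: For $0<\eta\le1$ put $p=v(\eta)-\eta$. Let $\psi(\eta)$ be the infimum of $\|t_1\|$ over the identities (7) with the stated degree bounds. It is finite by (A), and semialgebraic by the Tarski–Seidenberg theorem. By (C), for small $\eta$ we can choose (7) with $\|t_1\|\le\eta^{-C_1}$, where $C_1$ is a constant.

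By (9) there is $J=O(\log(1/\varepsilon))$ such that $\eta=4^{-J}$ is small enough for this and $p\ge v-\varepsilon$. For that $J$, Lemma 3 gives

$$
\|w\|\le3^{4mqJ}\,2^{2mqJ^2}\,4^{C_1J}=\exp(O(J^2)).
$$

By (8), every iteration gains at least $\exp(-O(J^2))$ until $p$ is passed. //

Lemmas 1 and 3 do not require $K$ to be nonempty. They therefore also tell us when the ordinary relaxation detects infeasibility.

**THEOREM 3:** Let $g_1,\dots,g_m$ have degree at most $D$ and satisfy (2), and let $J\ge1$ be an integer. If the system $g_i\ge-4^{-J}$ has no solution, then

$$
-1\in M_d\qquad\text{for } d\ge B(n,m,D)+2D+2mDqJ.
$$

PROOF: Apply (A) to the polynomials $g_i+4^{-J}$ and multiply by $S$. Lemma 3(a) gives $-S\in M_d$. Adding $S-\gamma$ gives $-\gamma\in M_d$. //

The method has two weaknesses. The first is the additive constant $B$, for which [14] gives a tower of five exponentials. The proof of Theorem 1 only uses the degrees of the identities (7), so any better bound, general or for a particular problem, can be substituted.

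The second is the number of iterations in Theorem 2. It can be avoided by reversing the cut. Say that $p$ is *rejected* at degree $d$ if $-1\in M_d[p-f]$. A rejected $p$ is smaller than $v$, and all smaller values are rejected too.

Apply Theorem 3 with the extra constraint $(p-f)/\|p-f\|$, where $p=v-\varepsilon$. By (9), the relaxed system is infeasible for some $J=O(\log(1/\varepsilon))$. Thus $v-\varepsilon$ is rejected at degree $O(\log(1/\varepsilon))$. Bisection on $[l(0),\|f\|]$ then finds a lower bound within $2\varepsilon$ of $v$ after $O(\log(1/\varepsilon))$ semidefinite feasibility tests.

### 2.3. PARTICULAR CLASSES OF PROBLEMS

#### 2.3.1. Problems In Two Variables

The sequence only needs to exclude one level of $f$ at a time. In the plane a level is a curve, and this removes the error altogether.

**THEOREM 4:** There is a number $d_0(m,D)$ such that $l^*=v$ for every problem satisfying (2) with $n\le2$, every $l(0)\le v$ and every $d\ge d_0(m,D)$.

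The next lemma rests on the known fact that semiorderings of function fields of real curves are orderings. We include the short argument.

**LEMMA 4:** Let $R$ be a real closed field and $n\le2$. Let $g_1,\dots,g_m$ and $\varphi\ne0$ be polynomials over $R$ such that the system $g_i\ge0$, $\varphi=0$ has no solution in $R^n$. Then

$$
w\varphi-1=\sigma_0+\sum_i\sigma_ig_i \tag{10}
$$

for some polynomial $w$ and some sums of squares $\sigma_i$.

PROOF: A quadratic module is a set that contains $1$ and is closed under sums and under multiplication by squares. Suppose that (10) is impossible. By Zorn's lemma, the $g_i$ and all multiples of $\varphi$ lie in a quadratic module $Q$ that is maximal among those not containing $-1$. For such a module, $Q\cup-Q=R[x]$ and $\mathfrak p=Q\cap-Q$ is a prime ideal [18, Chapter 5].

Let $\mathbb F$ be the field of fractions of $R[x]/\mathfrak p$. Since $\varphi\in\mathfrak p$, its transcendence degree over $R$ is at most one. The classes of the fractions $a/b^2$, with $a\in Q$ and $b\notin\mathfrak p$, form a quadratic module $Q'$ of $\mathbb F$ with $Q'\cup-Q'=\mathbb F$ and $Q'\cap-Q'=\{0\}$.

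Take nonzero $a,b\in Q'$. The form $\Phi=X^2+aY^2+bZ^2$ on $\mathbb F^3$ takes its values in $Q'$ and vanishes only at the origin. Tsen's theorem says that every ternary quadratic form over a field of transcendence degree at most one over an algebraically closed field has a nontrivial zero. So $\Phi$ has such a zero $U+\sqrt{-1}\,V$, with $U,V\in\mathbb F^3$.

It follows that $\Phi(U)=\Phi(V)\ne0$ and that $U$ and $V$ are orthogonal for $\Phi$. Complete them to an orthogonal basis with a vector $W$. Comparing determinants gives

$$
ab\,\det(U,V,W)^2=\Phi(U)^2\,\Phi(W).
$$

Hence $ab\in Q'$, and $Q'$ is an ordering of $\mathbb F$. The classes of the variables solve the system in this ordered field. By Tarski's transfer principle the system has a solution in $R^n$, a contradiction. //

PROOF OF THEOREM 4: Fix $n$, $m$ and the degree bound $D$. For each $e$, the existence of (10) with $\deg w,\deg\sigma_i\le e$ is a first-order condition on the coefficients of $\varphi$ and the $g_i$. So is the hypothesis of Lemma 4. The lemma holds over every real closed field, so the compactness theorem of first-order logic gives one value of $e$ that always suffices. Choose it to serve for both $n=1$ and $n=2$, and put $d_0=4e+2D$.

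Suppose that $d\ge d_0$ and $l^*<v$. Apply (10) to $\varphi=f-l^*$. If $0\le(l^*-l)\|w\|\le\frac12$, then

$$
2w(f-l)-1=2\big[w(f-l^*)-1\big]+2(l^*-l)\big(\|w\|+w\big)+\big(1-2(l^*-l)\|w\|\big)
$$

lies in $M_d$, by Lemma 1(a). Apply Lemma 2 to $2w$. For all large $k$, the gain $l(k+1)-l(k)$ is then bounded below by a positive constant. This contradicts the convergence of the sequence. //

#### 2.3.2. Discrete Problems And Problems With One Minimizer

For a polynomial that vanishes on the feasible set, the multiplier $S$ can be eliminated.

**THEOREM 5:** Assume (2), and let $h$ vanish on $K$. There is a constant $C$, depending on $h$ and the $g_i$, such that $\varepsilon\pm h\in M_d$ whenever $0<\varepsilon<\frac12$ and $d\ge C\log(1/\varepsilon)$.

PROOF: Let $\eta=4^{-J}$. Replacing each $g_i$ by $g_i+\eta$ in the sum given by (B) yields

$$
\sum_I\sigma_I\prod_{i\in I}(g_i+\eta)=-h^{2e}+\eta R_\eta ,
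$$

where the degree and the norm of $R_\eta$ are at most a constant $C_1>0$ independent of $J$. Add $\eta(C_1-R_\eta)$ and multiply by $S$. By Lemmas 1(a) and 3(a),

$$
S\,(C_1\eta-h^{2e})\in M_{O(J)}.
$$

Put $r=9mqJ$ and multiply by the sum of squares $\sum_{j=0}^{r-1}(C_1\eta)^{r-1-j}h^{2ej}$. This gives

$$
S\,\big((C_1\eta)^r-h^{2er}\big)\in M_{O(J)}.
$$

The polynomials $(C_1\eta)^r(\|S\|-S)$ and $h^{2er}(S-\gamma)$ also lie in $M_{O(J)}$. Adding them, we get

$$
(C_1\eta)^r\|S\|-\gamma h^{2er}\in M_{O(J)}.
$$

Lemma 3 gives $\|S\|/\gamma\le2^{9mqJ^2}=2^{Jr}$. Put $s=2er$ and $\beta=(C_12^{-J})^{1/(2e)}$. Then $\beta^s-h^s\in M_{O(J)}$.

By the inequality of arithmetic and geometric means, the univariate polynomials $(s-1)\beta^s+t^s\pm s\beta^{s-1}t$ are nonnegative on $\mathbb R$. They are therefore sums of squares. Put $t=h$ and add $\beta^s-h^s$ to obtain $\beta\pm h\in M_{O(J)}$. Finally, $\beta\le\varepsilon$ for some $J=O(\log(1/\varepsilon))$. //

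The first consequence concerns discrete programs described by arbitrary polynomial inequalities. Nie [21] proved finite convergence of Lasserre's hierarchy when the equality constraints alone have finitely many real solutions. Finite convergence can fail when only $K$ is finite [22].

**COROLLARY 1:** Assume (2). If $K$ is finite, there is $\rho<1$ such that Lasserre's bound of degree $d$, without any cut, is at least $v-\rho^d$ for all large $d$.

PROOF: By interpolation, choose a polynomial $P$ with $P^2=f-v$ on $K$. Apply Theorem 5 to $h=f-v-P^2$. //

The second consequence is the counterpart of Bárcia's recovery of an optimal solution at the limit.

**COROLLARY 2:** Assume (2), and suppose that (1) has a unique minimizer $x^*$. For $d\ge D$, let $p$ be the limit of a sequence (3) of degree $8d+2D$. There is a linear functional $L$ on the polynomials of degree at most $d$ with $L(1)=1$ and $L\ge0$ on $M_d[p-f]$. For large $d$, every such $L$ satisfies $|L(x_j)-x_j^*|\le\rho^d$ for all $j$, where $\rho<1$ depends only on the problem.

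PROOF: Suppose that $-1=\mu+\sigma(p-f)$, with $\mu\in M_{2d}$ and $\sigma$ a sum of squares of degree at most $2d$. Then $\sigma(f-l)-1\in M_{2d}$ for all $l\le p$. By Lemma 2 the sequence would pass its own limit. Hence $-1\notin M_{2d}[p-f]$.

Intersect $M_{2d}[p-f]$ with the space of polynomials of degree at most $d$. The resulting convex cone contains $M_d[p-f]$ and is not the whole space. By Lemma 1(a), it has $1$ in its interior. Separation gives $L$.

Now apply Theorem 5 with the extra constraint $(v-f)/\|v-f\|$ and with $h=x_j-x_j^*$. For large $d$ it gives $\rho^d\pm(x_j-x_j^*)\in M_d[v-f]$. Since $p\le v$, this cone is contained in $M_d[p-f]$. Applying $L$ finishes the proof. //

### 2.4. GEOMETRIC INTERPRETATION AND SHARPNESS

Consider the problem

$$
\min\{z:\ x\ge0,\ y\ge0,\ z-xy\ge0,\ 3-x^2-y^2-z^2\ge0\}. \tag{11}
$$

It satisfies (2) after scaling, and $v=0$. To leave the level $z=-\varepsilon$, the sequence must certify that the positive quadrant misses the region $xy\le-\varepsilon$.

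Informally, the difficulty is as follows. The terms $1$, $x$, $y$ and $xy$ behave differently under reflections in the axes. Multipliers that are almost unchanged by those reflections cannot make them cancel. A root of a multiplier breaks this symmetry only at distances from the origin comparable to its modulus, and the number of dyadic scales between $\sqrt\varepsilon$ and $1$ is proportional to $\log(1/\varepsilon)$. Lemma 3 places roots at every scale. The next theorem shows that this expense is necessary.

**THEOREM 6:** Consider problem (11) with $l(0)=-1$.

(a) For every $d\ge2$ we have $v-l^*\ge\exp(-19d)$.

(b) There is $c>0$ such that, for small $\varepsilon$ and $2\le d\le c\log^2(1/\varepsilon)$, the inequality $l(k)\ge-\varepsilon$ requires $k\ge\exp(c\log^2(1/\varepsilon))$.

Both parts follow from one lemma.

**LEMMA 5:** Let $0<\varepsilon<1$ and $d\ge1$. Let $U_0,U_1,U_2$ be real polynomials in $x,y$ of degree at most $d$, each at least $1$ on $[-1,1]^2$. Suppose that

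$$
U_0+xU_1+yU_2=(xy+\varepsilon)V, \tag{12}
$$

with $V\ge0$ on that square. Then:

(a) $\log(1/\varepsilon)<19d$.

(b) If $\varepsilon$ is below a suitable absolute constant and $d\le\log^2(1/\varepsilon)$, then some $|U_i|$ is at least $\exp(\log^2(1/\varepsilon)/320)$ at a complex point with $|x|,|y|\le1$.

PROOF: Let $s,t\in[\sqrt\varepsilon,1]$, and put $a=(s,-t)$, $b=(-s,t)$ and $c=(-s,-t)$. The right side of (12) is nonpositive at $a$ and $b$, and nonnegative at $c$. Thus

$$
tU_2(a)\ge U_0(a)+sU_1(a),\qquad sU_1(b)\ge U_0(b)+tU_2(b),\qquad U_0(c)\ge sU_1(c)+tU_2(c).
$$

Square these inequalities, use $(X+Y)^2\ge4XY$, and multiply them. The powers of $s$ and $t$ cancel. With $\alpha_i=\log(U_i(a)/U_i(c))$ and $\beta_i=\log(U_i(b)/U_i(c))$, the result is

$$
\log64\ \le\ 2\alpha_2+2\beta_1-\alpha_0-\alpha_1-\beta_0-\beta_2 . \tag{13}
$$

The absolute values of the coefficients on the right add up to $8$.

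For fixed $t$,

$$
\alpha_i=\sum_\zeta\log\Big|\frac{s-\zeta}{s+\zeta}\Big| ,
$$

where $\zeta$ runs over the complex roots of $U_i(\cdot,-t)$, with multiplicity. There are at most $d$ of them, and none is zero. For fixed $s$, the same description applies to $\beta_i$, with the roots of $U_i(-s,\cdot)$.

For given $s$ and $|\zeta|$, the absolute value of a summand is largest when $\zeta$ is real. This gives Newman's estimate

$$
\int_0^\infty\bigg|\log\Big|\frac{s-\zeta}{s+\zeta}\Big|\bigg|\frac{ds}s\ \le\ \int_0^\infty\log\Big|\frac{s+1}{s-1}\Big|\frac{ds}s=4\sum_{j\ge0}\frac1{(2j+1)^2}=\frac{\pi^2}2 . \tag{14}
$$

(a) Integrate (13) over $[\sqrt\varepsilon,1]^2$ against $ds\,dt/(st)$. With $\Lambda=\frac12\log(1/\varepsilon)$, (14) gives

$$
\Lambda^2\log64\le8\Lambda d\,\frac{\pi^2}{2}.
$$

Hence $\log(1/\varepsilon)\le8\pi^2d/\log64<19d$.

(b) Put $r=\varepsilon^{1/8}$, and take $\varepsilon$ so small that $r\le\frac12$ and $3r\log^2(1/\varepsilon)\le1$. Restrict $s$ and $t$ to $[r^4,r^2]$. Let $Z$ be the largest number of roots of modulus at most $r$ among all the univariate polynomials considered above.

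Each of these small roots contributes at most $\pi^2/2$ to the inner integral, by (14). For a root with $|\zeta|>r$, the summand has absolute value at most $3s/r$, so its contribution is at most $3r$. Integration of (13) now gives

$$
\tfrac14\log(1/\varepsilon)\,\log64\ \le\ 8\Big(\frac{\pi^2Z}2+3rd\Big)\ \le\ 4\pi^2Z+8 .
$$

Thus $Z\ge\log(1/\varepsilon)/40$ for small $\varepsilon$.

The polynomial that attains $Z$ has value at least $1$ at the origin. By Jensen's formula, its maximum modulus on the unit circle is at least $r^{-Z}\ge\exp(\log^2(1/\varepsilon)/320)$. //

PROOF OF THEOREM 6: Let $0<\varepsilon<1$. A certificate for a gain $\delta>0$ at the level $-\varepsilon$ has the form

$$
z+\varepsilon-\delta=\sigma_0+\sigma_1x+\sigma_2y+\sigma_3(z-xy)+\sigma_4(3-x^2-y^2-z^2)+\sigma_5(z+\varepsilon). \tag{15}
$$

Put $z=-\varepsilon$ and multiply by $4/\delta$. We obtain (12) with $V=4\sigma_3/\delta$ and

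$$
U_0=4-x-y+\frac4\delta\big(\sigma_0+\sigma_4(3-\varepsilon^2-x^2-y^2)\big),\qquad U_1=1+\frac{4\sigma_1}\delta,\qquad U_2=1+\frac{4\sigma_2}\delta .
$$

These polynomials satisfy the hypotheses of Lemma 5.

(a) For $\varepsilon=\exp(-19d)$, Lemma 5(a) rules out (15). So $-\varepsilon$ is a fixed point of $F_d$. Since $F_d$ is nondecreasing, the sequence never exceeds it.

(b) Evaluation of (15) at the origin gives $\delta\le\varepsilon$. On the box $[\frac14,\frac12]^2\times[\frac12,1]$, the left side of (15) is at most $2$, and each $\sigma_j$ is multiplied by a quantity that is at least $\frac14$. Hence $0\le\sigma_j\le8$ on this box.

By Lagrange interpolation in each variable, the $|\sigma_j|$ are at most $C^d$ on the complex unit polydisc, where $C$ is absolute. After increasing $C$, we have $|U_i|\le C^d/\delta$ for $|x|,|y|\le1$. Lemma 5(b) then gives

$$
\delta\le C^d\exp\big(-\log^2(1/\varepsilon)/320\big).
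$$

So there is $c_1>0$ such that

$$
F_d(-\varepsilon)\le-\varepsilon+\exp\big(-c_1\log^2(1/\varepsilon)\big)
$$

for small $\varepsilon$ and $d\le c_1\log^2(1/\varepsilon)$.

Suppose that $d\le c_1\log^2(1/(3\varepsilon))$, and apply this estimate at every level in $[-3\varepsilon,-\varepsilon]$. By monotonicity, the first term of the sequence above $-3\varepsilon$ is at most $F_d(-3\varepsilon)$, which is at most $-2\varepsilon$ for small $\varepsilon$. From there, at least $\varepsilon\exp(c_1\log^2(1/(3\varepsilon)))$ iterations are needed to reach $-\varepsilon$. For small $\varepsilon$ this proves (b), with $c=c_1/2$. //

Lemma 5 also shows that the logarithm in Theorem 3 is necessary. Consider the system

$$
x\ge0,\qquad y\ge0,\qquad-\varepsilon-xy\ge0,\qquad3-x^2-y^2\ge0 .
$$

For $0<\varepsilon<1$ it remains infeasible when every constraint is relaxed by $\varepsilon/4$. An identity $-1\in M_d$ yields (12) exactly as above, with $\delta=1$. It therefore requires $d>\log(1/\varepsilon)/19$.

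The same system separates the sequence from bisection. For the minimization of $xy$ over this quarter disc, the value $-\exp(-19d)$ is not rejected at degree $d$. Bisection thus leaves a gap at every degree, while by Theorem 4 the sequence converges to the optimal value at a fixed degree.

### 2.5. CONCLUSIONS

For Archimedean polynomial programs, one objective cut lowers the worst-case degree needed for accuracy $\varepsilon$ from at least order $\varepsilon^{-1/2}$ to exactly order $\log(1/\varepsilon)$. At such degrees the worst-case number of iterations is $\exp(\Theta(\log^2(1/\varepsilon)))$. Bisection with the reversed cut achieves the same order of degree with $O(\log(1/\varepsilon))$ semidefinite programs. Table 1 compares these results with earlier ones.

These statements concern a fixed problem and a vanishing $\varepsilon$. We have made no computational tests, and the small gains in Theorem 6(b) suggest that an implementation may need high precision.

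Two questions remain. We do not know the best dependence on $m$ in (4), where the coefficient of $J$ grows as $m\log m$. Nor do we have a simple test for the problems in three or more variables on which the sequence is exact at some finite degree.

### 2.6. REFERENCES

[1] Bárcia, P. 'Bound improving sequences: a tool for discrete programming', Working Paper 18, Faculdade de Economia, Universidade Nova de Lisboa, 1984.

[2] Lasserre, J.B. 'Global optimization with polynomials and the problem of moments', SIAM Journal on Optimization, Vol 11, 2001.

[3] Putinar, M. 'Positive polynomials on compact semi-algebraic sets', Indiana University Mathematics Journal, Vol 42, 1993.

[4] Nie, J., Schweighofer, M. 'On the complexity of Putinar's Positivstellensatz', Journal of Complexity, Vol 23, 2007.

[5] Baldi, L., Mourrain, B. 'On the effective Putinar's Positivstellensatz and moment approximation', Mathematical Programming, Vol 200, 2023.

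[6] Taveira Blomenhofer, A., Gribling, S., Henrion, D., Korda, M., Kumar, P., Magron, V., Slot, L., Vargas, L.F., Vera, J. 'Optimal degree bounds for sum-of-squares representations', arXiv:2610.24638, 2026.

[7] Zhao, Y., Gan, T. 'Sharp degree bounds for Putinar certificates in terms of the positivity margin via analytic sums of squares', arXiv:2610.26976, 2026.

[8] Stengle, G. 'Complexity estimates for the Schmüdgen Positivstellensatz', Journal of Complexity, Vol 12, 1996.

[9] Nie, J. 'Optimality conditions and finite convergence of Lasserre's hierarchy', Mathematical Programming, Vol 146, 2014.

[10] Bach, F., Rudi, A. 'Exponential convergence of sum-of-squares hierarchies for trigonometric polynomials', SIAM Journal on Optimization, Vol 33, 2023.

[11] Mai, N.H.A., Magron, V. 'On the complexity of Putinar–Vasilescu's Positivstellensatz', arXiv:2104.11606, 2021.

[12] Parrilo, P.A. 'Semidefinite programming relaxations for semialgebraic problems', Mathematical Programming, Vol 96, 2003.

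[13] Stengle, G. 'A Nullstellensatz and a Positivstellensatz in semialgebraic geometry', Mathematische Annalen, Vol 207, 1974.

[14] Lombardi, H., Perrucci, D., Roy, M.-F. 'An elementary recursive bound for effective Positivstellensatz and Hilbert's 17th problem', Memoirs of the AMS, Vol 263, 2020; arXiv:1404.2338.

[15] Chlamtáč, E., Friggstad, Z., Georgiou, K. 'Lift-and-project methods for set cover and knapsack', Proceedings of WADS, 2013.

[16] Burgdorf, S., Scheiderer, C., Schweighofer, M. 'Pure states, nonnegative polynomials and sums of squares', Commentarii Mathematici Helvetici, Vol 87, 2012.

[17] Newman, D.J. 'Rational approximation to |x|', Michigan Mathematical Journal, Vol 11, 1964.

[18] Prestel, A., Delzell, C.N. 'Positive Polynomials', Springer, 2001.

[19] Baldi, L., Slot, L. 'Degree bounds for Putinar's Positivstellensatz on the hypercube', SIAM Journal on Applied Algebra and Geometry, Vol 8, 2024.

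[20] Bochnak, J., Coste, M., Roy, M.-F. 'Real Algebraic Geometry', Springer, 1998.

[21] Nie, J. 'Polynomial optimization with real varieties', SIAM Journal on Optimization, Vol 23, 2013.

[22] Baldi, L., Mourrain, B. 'Exact moment representation in polynomial optimization', Journal of Symbolic Computation, 2025.

## 3. APPENDIX (Table)

Table 1. WORST-CASE DEGREE FOR ACCURACY $\varepsilon$ (fixed Archimedean problem, $\varepsilon\to0$)

| Method | Semidefinite blocks | Degree | Source |
|---|---|---|---|
| Lasserre's relaxation | $m+1$ | polynomial in $1/\varepsilon$, and $\Omega(\varepsilon^{-1/2})$ | [5], [8] |
| Refutation with all products of constraints | up to $2^{m+1}$ | bounded | [12], [14] |
| Bound improving sequence | $m+2$ | $\Theta(\log(1/\varepsilon))$ | Theorems 1 and 6 |
| Bound improving sequence, $n\le2$ | $m+2$ | bounded | Theorem 4 |
| Reversed cut with bisection | $m+2$ | $\Theta(\log(1/\varepsilon))$ | Theorem 3, Lemma 5 |
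| Lasserre's relaxation, $K$ finite | $m+1$ | $O(\log(1/\varepsilon))$ | Corollary 1 |
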